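\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{A nearly tight trade-off between edge multiplicity and time\\ in distributed random walk sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of rounds needed to sample the destination of a random walk of length $\ell$ in an $n$-node network of diameter $D$ with limited bandwidth. Nanongkai, Das Sarma and Pandurangan [PODC'11] proved a lower bound of $\Omega(\sqrt{\ell D})$, which matches the best known algorithm up to polylogarithmic factors. Their networks join some pairs of nodes by exponentially many parallel edges. We ask how the complexity depends on the largest edge multiplicity $W$.

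Let $\omega=\min\{\ell,\log(2W)\}$. We show that the answer is
\[\tilde\Theta\big((\ell D)^{1/3}+(\ell\omega D^2)^{1/4}\big)\]
when $4\le D\le\sqrt{\ell\omega}$, $\log W$ is polynomial in $n$, and $\ell$ is at most a small fixed power of $n$. Thus multiplicities have essentially no effect until $\log W$ reaches $(\ell/D^2)^{1/3}$. The complexity then grows as the fourth root of $\log W$, and it reaches $\sqrt{\ell D}$ only when $\log W$ is nearly $\ell$. Our algorithm samples exactly. With an additive $O(D)$, its time bound holds with high probability for all polynomial $\ell$ and all $D$. The lower bound holds even for approximate sampling.
\end{abstract}

\noindent{\bf Keywords:} Random walks, Distributed algorithms, Multigraphs, Preconditioning, Communication complexity.

\section{Introduction}

Random walks are a standard way to sample a node of a network that no participant knows in full. A walk of length $\ell$ looks sequential, but its destination can be sampled in $\tO(\sqrt{\ell D}+D)$ rounds on a network of diameter $D$~\cite{DNPT}. Nanongkai, Das Sarma and Pandurangan~\cite{NDP} proved a matching lower bound. They force the walk along a hidden path by giving each edge of the path many more parallel copies than the edge before it, so that the last edge has $2^{\tilde\Theta(\ell)}$ copies.

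Are so many copies needed, and what is the complexity when there are fewer? Equivalently, how does the complexity on a weighted graph depend on the number of bits in a weight? We answer these questions after fixing the model and the problems.

\subsection{Distributed Computing Model}

We use the synchronous ${\cal CONGEST}$ model on a connected undirected multigraph with $n$ nodes. Nodes $x$ and $y$ are joined by $w(x,y)\le W$ parallel edges, and we call $W$ the {\em multiplicity} of the network. A node starts with its $O(\log n)$-bit ID and the IDs and edge multiplicities of its neighbors. Local computation, including the sampling of real numbers, is free.

Our algorithm sends $O(\log n)$ bits per round between each {\em pair} of adjacent nodes and uses private randomness. It therefore also applies to simple graphs with integer weights in $[1,W]$. Our lower bound allows $O(\log n)$ bits on {\em each parallel edge} and shared randomness, as in~\cite{NDP}.

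The notation $\tO,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$, and $\log$ has base two. An event holds {\em with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where the constant $c$ can be chosen freely.

\subsection{Problems}

Let $d(x)=\sum_y w(x,y)$ and $P(x,y)=w(x,y)/d(x)$. Given a source $s$ and a length $\ell$, the network must select a node with distribution $P^\ell(s,\cdot)$. Either the selected node outputs the ID of $s$, or $s$ outputs the ID of the selected node. We call both versions {\em destination sampling}, and our results hold for both. An algorithm has {\em error} $\epsilon$ if its outcome is within total variation distance $\epsilon$ of $P^\ell(s,\cdot)$.

In a third version considered in~\cite{NDP}, every node must learn its positions in the walk. Our lower bound applies to that version as well, but our algorithm does not solve it.

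\subsection{Previous work and our result}

Das Sarma, Nanongkai and Pandurangan~\cite{DNP} obtained $\tO(\ell^{2/3}D^{1/3})$ rounds by preparing short walks everywhere and stitching them together. With Tetali, they improved this to $\tO(\sqrt{\ell D}+D)$~\cite{DNPT}. The lower bound of~\cite{NDP} matches this on multigraphs for $D\le\ell\le(n/(D^3\log n))^{1/4}$. As remarked there, subdividing the edges gives a simple graph. That graph has $2^{\Omega(\ell)}$ nodes, however, so the remark only covers walks whose length is logarithmic in the size of the network.

Distributed Laplacian solvers~\cite{FGLPSY,ALHZG} are also related. Their worst-case time is $n^{o(1)}(\sqrt n+D)$, which is too large for the lengths considered in~\cite{NDP}. We know of no published bound that relates the time for sampling a destination to $W$. Throughout, let
\[\omega=\min\{\ell,\log(2W)\}\qquad\text{and}\qquad T^*=(\ell D)^{1/3}+(\ell\omega D^2)^{1/4}.\]

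\begin{theorem}\label{thm:main}
Consider $n$-node networks of diameter at most $D$ and multiplicity at most $W$.
\begin{enumerate}
\item If $\ell$ and $\log W$ are at most polynomial in $n$, then destination sampling can be solved with error $0$ in $\tO(T^*)+O(D)$ rounds, w.h.p.\ and in expectation.
\item There is a constant $c_0>0$ such that if $n$ is large, $\ell\le n^{c_0}$ and $4\le D\le\sqrt{\ell\omega}$, then every algorithm with error at most $1/4$ needs $\tilde\Omega(T^*)$ rounds.
\end{enumerate}
\end{theorem}

The condition $D\le\sqrt{\ell\omega}$ gives $T^*\ge D$, so the two parts match. For $\omega=\ell$ it becomes the condition $D\le\ell$ of~\cite{NDP}. When $\ell\ge D^2$, the theorem has three regimes.
\begin{center}
\begin{tabular}{ll}
\hline
Multiplicity & Rounds\\
\hline
$\log W\le(\ell/D^2)^{1/3}$ & $\tilde\Theta((\ell D)^{1/3})$\\
$(\ell/D^2)^{1/3}\le\log W\le\ell$ & $\tilde\Theta((\ell D^2\log W)^{1/4})$\\
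$\log W\ge\ell$ & $\tilde\Theta(\sqrt{\ell D})$\\
\hline
\end{tabular}
\end{center}
For example, with constant diameter and $W=2^{\ell^\gamma}$, $0\le\gamma\le1$, the exponent of $\ell$ is $\max\{1/3,(1+\gamma)/4\}$. In particular, the multiplicities used in~\cite{NDP} are necessary for its bound, up to polylogarithmic factors in the exponent.

\subsection{Techniques and proof overview}

By reversibility, a walk is unlikely ever to reach a node of much smaller degree than one it has already visited. It therefore climbs through $O(\omega)$ {\em windows} of nodes, and the degrees within a window differ by polynomial factors. A stay of $\theta$ steps in a window can be simulated in $\tO(\sqrt\theta)$ rounds by the Chebyshev expansion of Carne~\cite{Carne}. The whole walk thus has a sequential cost of about $\sqrt{\ell\omega}$. We cut it into pieces of cost $T$, prepare such pieces from all nodes at once, and pay $O(D)$ rounds per piece to stitch them. Balancing $T$ against $D\sqrt{\ell\omega}/T$ gives the second term of $T^*$.

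Two difficulties arise. First, a piece may cross many windows, each after a random time, and the pieces of different nodes must not congest each other. We let every node read messages from its exit node through a linear sketch, with a delay that depends only on its own exit time. The sketch is a variant of precision sampling~\cite{AKO,JW}. It correlates the choices of different nodes in a window, but this is harmless because the walk uses only one of them.

Second, the walk may stay in one window for $\ell/T^2$ pieces, which gives the first term of $T^*$. These pieces need independent sketches, so we must apply powers of a matrix to many vectors at once. Section~\ref{sec:powers} does this. It uses rational approximation as in~\cite{SSV,OSV}, and a multilevel preconditioner in the style of Bramble, Pasciak and Xu~\cite{BPX}. To build the preconditioner on an arbitrary graph we adapt an entropy argument from the study of harmonic functions~\cite{BDKY}. The sampling algorithm is in Section~\ref{sec:alg}.

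Section~\ref{sec:lower} gives one hard family for each term of $T^*$. Both use the connection of~\cite{NDP} between diameter and rounds of communication. The first is a pointer chasing network in which multiplicities rise only occasionally. The second has no parallel edges. It encodes a graph with hidden heights by garden-hose wiring~\cite{BFSS}, and we analyze it with a lifting theorem~\cite{CFKMP}. Section~\ref{sec:main} combines the bounds.

\section{From diffusion distances to pipelined matrix powers}\label{sec:powers}

Let $Q$ be a nonnegative matrix with row sums at most $1$, indexed by a set $V$ of states. Each node hosts at most two states, and $Q(x,y)>0$ only if the hosts of $x$ and $y$ are equal or adjacent. We call $Q$ {\em balanced} if $d(x)Q(x,y)=d(y)Q(y,x)$ for some numbers $1\le d(x)\le\poly(n)$. The host of $x$ knows $d(x)$ and row $x$. An {\em input function} is a function $f$ with $|f|\le\poly(n)$ whose value at $x$ is known to the host of $x$.

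A value is {\em accurate} if its additive error is at most $n^{-c}$, where the constant $c$ can be chosen freely. Nodes may raise an {\em alarm}. A computation is {\em certified} if w.h.p.\ there is no alarm, and its result is always correct when there is none.

\begin{lemma}\label{lem:cheb}
Let $Q$ be balanced, $f$ an input function and $t\le\poly(n)$. In $\tO(\sqrt t)$ rounds, every state $x$ can deterministically learn accurate values of $(Q^uf)(x)$ for all $0\le u\le t$. Moreover, if $Q^u(x,y)\ge1/\poly(n)$, then $x$ and $y$ are within $O(\sqrt{u\log n})$ hops.
\end{lemma}
\begin{proof}
Let $T_k$ be the Chebyshev polynomials and $S_u$ a sum of $u$ random signs. Substituting $y=\cos\varphi$ shows that $y^u=\E\,T_{|S_u|}(y)$. Dropping the terms with $|S_u|>k$ changes this by at most $2e^{-k^2/2u}$ on $[-1,1]$. The matrix $Q$ is a self-adjoint contraction of $L^2(d)$, whose norm is within a factor $\poly(n)$ of the maximum norm. Hence degree $k=O(\sqrt{u\log n})$ gives accurate values, and the last statement follows.

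The states compute $T_{k+1}(Q)f=2QT_k(Q)f-T_{k-1}(Q)f$ and store all the values. A rounding error is propagated by a Chebyshev polynomial of the second kind, which has norm at most $k+1$. So $O(\log n)$ bits per number suffice.
\end{proof}

Using this lemma for $K$ functions would take $\tO(K\sqrt t)$ rounds. The rest of this section replaces the product by a sum.

\begin{theorem}\label{thm:batch}
Let $Q$ be balanced and $t,K\le\poly(n)$. Given $K$ input functions, a certified computation of $\tO(\sqrt t+K)$ rounds gives every state $x$ accurate values of $(Q^uf)(x)$ for all of these functions $f$ and all $0\le u\le t$.
\end{theorem}

Until Section~\ref{sec:batchproof} we assume that $Q$ has row sums $1$. Its {\em edges} are the pairs $x\ne y$ with $Q(x,y)>0$.

\subsection{Preliminary: partitions of unity}

\begin{lemma}\label{lem:cover}
There are $p=O(\log n)$ and $\delta=1/O(\log n)$ with the following property. Given positive integer edge lengths $\lambda$ and a real $0<r\le\poly(n)$, one can w.h.p.\ compute in $\tO(r+1)$ rounds a family $\cC$ of clusters, made up of $p$ partitions of $V$, and functions $\phi_C\ge0$ with $\sum_{C\in\cC}\phi_C=1$, such that:
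\begin{enumerate}
\item each cluster is spanned by a rooted tree of radius at most $r$ under $\lambda$;
\item if $\phi_C(x)>0$, then $C$ contains the ball of radius $\delta r$ around $x$;
\item $|\phi_C(x)-\phi_C(y)|=\tO(\lambda(x,y)/r)$ on every edge.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $p$ independent partitions of Miller, Peng and Xu~\cite{MPX}. Each $v$ draws an exponential variable $\xi_v$ of mean $r/\Theta(\log n)$, and w.h.p.\ all of them are at most $r$. State $x$ joins the $v$ that maximizes $\xi_v-\dist(v,x)$. A breadth-first search in which $v$ starts at time $r-\xi_v$ and an edge takes $\lambda$ rounds finds the clusters and their trees. W.h.p., $O(\log n)$ bits of each $\xi_v$ decide all comparisons.

By memorylessness, for a suitable $\delta$ the best value at $x$ beats the second best by more than $4\delta r$ with probability at least $1/2$. In that case the ball of radius $2\delta r$ around $x$ lies in one cluster. A second search, from the cluster boundaries, computes
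\[\psi_C(x)=\min\big\{1,\max\{0,\dist(x,V\setminus C)/(\delta r)-1\}\big\}.\]
W.h.p.\ $\Psi=\sum_C\psi_C\ge1$ everywhere. Put $\phi_C=\psi_C/\Psi$. Across an edge, at most $2p$ of the $\psi_C$ change, each by at most $\lambda/(\delta r)$. This gives the third property.
\end{proof}

\subsection{Diffusion distances}

Fix $1\le\tau\le\poly(n)$. Let $\Delta=I-Q$ and $A=\operatorname{diag}(d)(\Delta+I/\tau)$, and write
\[\cE(f)=\tfrac12\sum_{x,y}d(x)Q(x,y)(f(x)-f(y))^2,\qquad A(f)=f^{\top}Af=\cE(f)+\frac1\tau\sum_xd(x)f(x)^2.\]
For $0\le j\le J=\lfloor\log_4\tau\rfloor$, let $q_j=1/(1+4^j)$ and
\[R_j=(I+4^j\Delta)^{-1}=q_j\sum_{u\ge0}(1-q_j)^uQ^u,\qquad \rho_j(x,y)=\|R_j(x,\cdot)-R_j(y,\cdot)\|_1.\]
The rows of $R_j$ are probability distributions.

If $f$ has independent standard Cauchy entries, then $(R_jf)(x)-(R_jf)(y)$ is $\rho_j(x,y)$ times a standard Cauchy variable. The median absolute value over $O(\log n)$ such functions is w.h.p.\ within a factor $2$ of $\rho_j(x,y)$~\cite{Indyk}. We evaluate $R_jf$ by Lemma~\ref{lem:cheb}, cutting the series at $u=O(4^j\log n)$. Thus in $\tO(\sqrt\tau)$ rounds the edges w.h.p.\ obtain integer lengths $\lambda_j$ with
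\[\max\{1,2^j\rho_j(x,y)\}\le\lambda_j(x,y)=O(1+2^j\rho_j(x,y)).\]
Put $\lambda_{J+1}=0$. Let $\bar\lambda_j=\lambda_j+\lambda_{j+1}$ on edges and $\bar\lambda_j(x,x)=1$. Define
\[e_j(x)=4^{-j}\sum_yQ(x,y)\bar\lambda_j(x,y)^2\ \ge4^{-j},\qquad m_j(x)=d(x)e_j(x).\]

\begin{lemma}\label{lem:entropy}
For $i\in\{j,j+1\}$ with $i\le J$, we have $R_ie_j=O(4^{-i}\log n)$ at every state.
\end{lemma}
\begin{proof}
Let $S_j(x)\in[0,\ln(2n)]$ be the entropy of $R_j(x,\cdot)$. This distribution is the mixture of the point mass at $x$, with weight $q_j$, and the distributions $R_j(y,\cdot)$, with weights $(1-q_j)Q(x,y)$. The entropy of a mixture is the average entropy of its components plus their average divergence from the mixture. Pinsker's inequality therefore gives
\[S_j(x)\ge(1-q_j)\sum_yQ(x,y)\big(S_j(y)+\tfrac12\rho_j(x,y)^2\big).\]
Equivalently, $\frac12\sum_yQ(x,y)\rho_j(x,y)^2\le(\Delta S_j)(x)+4^{-j}S_j(x)$. With $S=S_j+S_{j+1}$ and $S_{J+1}=0$, we get $e_j\le C(\Delta S+4^{-j}\log n)$ for a constant $C$, after enlarging the second term by a constant factor if needed. Now apply $R_i$ and use $4^iR_i\Delta S=S-R_iS\le S$.
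\end{proof}

For a function $f$, let $\Gamma_j(x)=\sum_zR_j(x,z)(f(x)-f(z))^2$ for $j\le J$, and let $\Gamma_{J+1}=f^2$.

\begin{lemma}\label{lem:poincare}
For every $f$ and $0\le j\le J$:
\begin{enumerate}
\item if $\rho_j(x,y)\le1$, then $(f(x)-f(y))^2\le4\Gamma_j(x)+4\Gamma_j(y)$;
\item $\sum_xm_j(x)\Gamma_i(x)=O(\log n)A(f)$ for $i\in\{j,j+1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, the measure $\min\{R_j(x,\cdot),R_j(y,\cdot)\}$ has mass at least $1/2$. Integrate the inequality $(f(x)-f(y))^2\le2(f(x)-f(z))^2+2(f(y)-f(z))^2$ against it.

For the second part, suppose first that $i\le J$. Let $(X_u)$ be the stationary chain with transition matrix $Q$, let $d(V)=\sum_xd(x)$, and put $M_u=\max_{v\le u}(f(X_v)-f(X_0))^2$. Naor, Peres, Schramm and Sheffield~\cite[Lemma~5.1]{NPSS} show that every stationary reversible chain satisfies
\[\E M_u\le100u\,\E(f(X_1)-f(X_0))^2=200u\,\cE(f)/d(V).\]
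Let $\zeta$ be independent of the chain, with $\Pr[\zeta\ge u]=(1-q_i)^u$, so that $\E\zeta=4^i$. By reversibility,
\begin{align*}
\frac1{d(V)}\sum_xm_j(x)\Gamma_i(x)&=q_i\,\E\sum_{u=0}^\zeta e_j(X_u)(f(X_u)-f(X_0))^2\\
&\le\E\sum_{v=1}^\zeta(M_v-M_{v-1})\;q_i\sum_{u=v}^\zeta e_j(X_u).
\end{align*}
Given $X_0,\dots,X_v$ and $\zeta\ge v$, the quantity $q_i\sum_{u=v}^\zeta e_j(X_u)$ has mean $(R_ie_j)(X_v)$. By Lemma~\ref{lem:entropy}, the right side is $O(4^{-i}\log n)\E M_\zeta=O(\log n)\cE(f)/d(V)$.

For $i=J+1$, use $f^2\le2\Gamma_J+2R_J(f^2)$. The first term was just treated. For the second, reversibility gives $\sum m_JR_J(f^2)=\sum df^2R_Je_J=O(\tau^{-1}\log n)\sum df^2$.
\end{proof}

\subsection{Description of the preconditioner}

We apply Lemma~\ref{lem:cover} twice for each $0\le j\le J$. The family $\cC_j$ uses lengths $\lambda_j$ and radius $2^{j-1}$. The finer family $\cF_j$ uses lengths $\bar\lambda_j$ and radius $\delta2^{j-2}$. Also let $\cC_{J+1}=\{V\}$ with $\phi_V=1$. Clusters of $\cC_0$ are singletons, and for $j\le J$ clusters of $\cC_j$ have $\rho_j$-diameter at most $1$.

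A {\em triple of scale $j$} is $\beta=(F,C,C')\in\cF_j\times\cC_j\times\cC_{j+1}$ with $F\subseteq C\cap C'$. Define
\[b_\beta=\phi_F\phi_C\phi_{C'},\qquad m_\beta=\sum_{x\in F}m_j(x),\qquad Z=\sum_\beta b_\beta b_\beta^{\top}/m_\beta.\]
Each state belongs to the set $F$ of at most $p^3$ triples of each scale. A cluster $F\in\cF_j$ has diameter at most $\delta2^{j-1}$ under both $\lambda_j$ and $\lambda_{j+1}$. By the second property in Lemma~\ref{lem:cover}, the product $\phi_F\phi_C\phi_{C'}$ vanishes identically unless $F\subseteq C\cap C'$. So no nonzero product is left out.

\begin{lemma}\label{lem:precond}
$\alpha^{-1}A^{-1}\preceq Z\preceq\alpha A^{-1}$ for some $\alpha=\tO(1)$.
\end{lemma}
\begin{proof}
The function $b_\beta$ has values in $[0,1]$, is supported in $F$, and changes by $\tO(2^{-j}\bar\lambda_j)$ across an edge. Since $e_j\ge1/\tau$, this gives $A(b_\beta)=\tO(m_\beta)$. Only $\tO(1)$ of these functions are nonzero at any state. By Cauchy--Schwarz,
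\begin{equation}\label{eq:upper}
A\Big(\sum a_\beta b_\beta\Big)\le\alpha\sum m_\beta a_\beta^2\qquad\text{for all coefficients }a_\beta.
\end{equation}

Now fix $f$. For $C\in\cC_j$ with $j\le J$, let $f_C$ be the value of $f$ at a minimizer of $\Gamma_j$ in $C$. For the cluster of $\cC_{J+1}$ let $f_V=0$. By Lemma~\ref{lem:poincare}, $(f(x)-f_C)^2\le8\Gamma_j(x)$ whenever $x\in C\in\cC_j$. The functions $f_j=\sum_{C\in\cC_j}f_C\phi_C$ satisfy $f_0=f$, $f_{J+1}=0$ and
\[f_j-f_{j+1}=\sum_{\beta\text{ of scale }j}a_\beta b_\beta,\qquad\text{where }a_\beta=f_C-f_{C'}.\]
For every $x\in F$ we have $a_\beta^2\le16(\Gamma_j(x)+\Gamma_{j+1}(x))$. Hence $f=\sum a_\beta b_\beta$ with
\begin{equation}\label{eq:lower}
\sum m_\beta a_\beta^2\le16p^3\sum_{j\le J}\sum_xm_j(x)(\Gamma_j(x)+\Gamma_{j+1}(x))\le\alpha A(f).
\end{equation}

Write $Z=BB^\top$, where $B$ has columns $b_\beta/\sqrt{m_\beta}$. Inequality~\eqref{eq:upper} says that $B^\top AB\preceq\alpha I$, which gives $Z\preceq\alpha A^{-1}$. For any $g$, apply~\eqref{eq:lower} to $f=A^{-1}g$. This gives $A(f)=g^\top f\le\|B^\top g\|_2\sqrt{\alpha A(f)}$, that is, $g^\top A^{-1}g\le\alpha\,g^\top Zg$.
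\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}\label{sec:batchproof}

\paragraph{Resolvents.}
Building $Z$ takes $\tO(\sqrt\tau)$ rounds. Multiplying by $Z$ takes one summation and one broadcast per triple, on the tree of its cluster $F$. These trees have depth at most $\sqrt\tau$, and each edge serves $\tO(1)$ triples. By pipelining, $K$ vectors can be multiplied in $\tO(\sqrt\tau+K)$ rounds.

By Lemma~\ref{lem:precond}, the iteration $y\leftarrow y+\alpha^{-1}Z(g-Ay)$ shrinks the $A$-norm of $y-A^{-1}g$ by a factor $1-\alpha^{-2}$. The matrices $A$, $A^{-1}$ and $Z$ have polynomial norms, so $O(\log n)$-bit numbers suffice. Taking $g=df/\tau$, we obtain $y\approx(I+\tau\Delta)^{-1}f$ after $\tO(1)$ iterations.

Each state then raises an alarm unless its entry of $f-(I+\tau\Delta)y$ is at most the desired error in absolute value. As $(I+\tau\Delta)^{-1}$ is stochastic, this test certifies $y$ even if the construction of $Z$ failed.

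\paragraph{Row sums below one.}
Let $Q$ now be any balanced matrix with one state per node, which is the only case we use. (With two states per node, the argument is the same with four.) Consider two chains on $V\times\{+,-\}$. Both move from $x$ to $y$ with probability $Q(x,y)$. The first keeps the sign and the second flips it. With the remaining probability, both stay at $x$ and draw a uniform sign. These chains are balanced and stochastic, and they act on functions that are odd in the sign as $Q$ and $-Q$. For $\sigma\ge1$, choose $\tau=\Theta(\sigma)$ with $\sigma=\tau^2/(1+2\tau)$. Then
\[G_\sigma:=(I+\sigma(I-Q^2))^{-1}=\frac{1+2\tau}{2+2\tau}\Big((I+\tau(I-Q))^{-1}+(I+\tau(I+Q))^{-1}\Big).\]
So $G_\sigma$ can be applied to $K$ functions by a certified computation of $\tO(\sqrt\sigma+K)$ rounds.

\paragraph{Powers.}
It remains to write powers of $Q^2$ as short polynomials in $G_\sigma$.

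\begin{claim}
Let $N,u$ be positive integers with $N\le u/\sigma\le2N$. There is a polynomial $g$ of degree $O(N)$, with coefficients of size $2^{O(N)}$, such that $|g(1/(1+\sigma(1-y)))-y^u|\le2e^{-N/7}$ for $y\in[0,1]$.
\end{claim}
\begin{proof}
Put $v=1-1/(1+\sigma(1-y))\in[0,1)$. Then $y^u=H(v):=\big(1-\frac{v}{\sigma(1-v)}\big)^u$. On the complex circle $|v|=1/2$ we have $|H|\le e^{2N}$, so the $k$th Taylor coefficient of $H$ is at most $e^{2N}2^k$ in absolute value. The Taylor polynomial $H_0$ of degree $5N$ is therefore within $e^{-N}$ of $H$ on $[0,1/4]$, and $|H_0|\le e^{7N}$ on $[0,1]$.

The polynomial $\chi(v)=\Pr[\mathrm{Bin}(1024N,v)\le192N]$ has values in $[0,1]$ on $[0,1]$. By Hoeffding's inequality, it is within $e^{-8N}$ of $1$ for $v\le1/8$ and within $e^{-8N}$ of $0$ for $v\ge1/4$. Finally, $y^u\le e^{-Nv/(1-v)}\le e^{-N/7}$ for $v\ge1/8$. Considering the three intervals separately shows that $g(1-v)=\chi(v)H_0(v)$ works.
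\end{proof}

Take $N=\Theta(\log n)$. For each input $f$ and each power of two $\sigma\le t$, compute $G_\sigma^kf$ and $G_\sigma^kQf$ for $k=O(N)$. Errors accumulate additively because $G_\sigma$ is a contraction in the maximum norm. The coefficients in the claim are polynomial in $n$, so each state obtains accurate values of $Q^{2u}f$ and $Q^{2u+1}f$ for all $N\le u\le t/2$ as local linear combinations. Powers below $2N$ are computed directly. This proves Theorem~\ref{thm:batch}.

\section{The destination sampling algorithm}\label{sec:alg}

In this section $\ell$ and $\log W$ are polynomial in $n$. We prove the following.

\begin{theorem}\label{thm:alg}
For every power of four $t\le\poly(n)$, destination sampling can be solved with error $0$ in
$\tO(\sqrt t+\ell/t)+O\big(D(1+\ell/t+\sqrt{\ell\omega/t})\big)$
rounds, w.h.p.\ and in expectation.
\end{theorem}

\subsection{Preliminary: sampling from linear measurements}

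For a distribution $p$ on the nodes, write $p(f)=\sum_zp(z)f(z)$.

\begin{lemma}\label{lem:sketch}
The nodes can privately draw a {\em sketch}, which determines $\tO(1)$ input functions, with the following properties. Let $p$ be chosen independently of the sketch.
\begin{enumerate}
\item There is a node $z^*$ with law exactly $p$, determined by $p$, the sketch and private coins. An observer with accurate values of $p(f)$ for these functions finds $z^*$ by a certified computation.
\item If there is no alarm, then $p(z^*)\ge1/\poly(n)$. Moreover, whatever $O(\log n)$-bit messages the nodes hold later, the observer can read the message of $z^*$ from accurate values of $p(f)$ for $\tO(1)$ further input functions, which do not depend on $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be a large constant multiple of $\lceil\log n\rceil$. A sketch consists of $B^7$ independent trials. In a trial, each node draws a Poisson process of rate $1$ on $(0,1)$ and gives each point a uniform $B$-bit label. It raises an alarm if it has more than $B$ points, or a point below a suitably small $1/\poly(n)$. A point $\gamma$ owned by $z$ has {\em weight} $p(z)/\gamma$.

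Suppose that each point is assigned a $B$-bit string by its owner. The total weight $Y_{k,\beta}$ of the points whose $k$th bit is $\beta$ equals $p(f)$ for an input function $f$. Call $\sum_k\min\{Y_{k,0},Y_{k,1}\}$ the {\em dissent} of the assignment. It is an upper bound on the weight of the points whose string differs from the bitwise weighted majority.

The observer draws $\xi$ uniformly from $[0,1]$. A trial {\em accepts} if its total weight is at least $B^5+\xi$ and the dissent of its labels is at most $B^2+\xi$. Let $z^*$ be the owner of the heaviest point in the first accepting trial. If there is no such trial, or that point has weight at most $1$, let $z^*$ be a fresh sample from $p$.

A point of $z$ has weight above $1$ exactly when $\gamma<p(z)$. The values $\gamma/p(z)$ of all such points form a Poisson process of rate $1$ on $(0,1)$. Their owners are independent samples from $p$, even given the weights and labels of all points. Acceptance depends only on weights, labels and $\xi$. Hence $z^*$ has law $p$.

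The observer raises an alarm if a measured quantity is too close to its threshold to decide the comparison, or if no trial accepts. In the first accepting trial, it also raises an alarm if the measured dissent of the owners' IDs exceeds $2B^3$. The first event is unlikely because $\xi$ is uniform.

For the second event, the points of weight at most $1$ have expected total weight $\sum_zp(z)\ln(1/p(z))\le\ln n$. Their total is thus at most $B$ with probability at least $1/2$. Independently, with probability $1/(2eB^5)$ there is exactly one other point and its weight is at least $2B^5$. So each trial accepts with probability $\Omega(B^{-5})$, whatever the value of $\xi$.

For the third event, w.h.p.\ all labels are distinct. Then in an accepting trial a single point carries all but $B^2+1$ of the weight, and the dissent of the IDs is at most $B(B^2+1)$.

Finally, suppose that there is no alarm. Then one node owns all but $3B^3$ of the weight in the first accepting trial. One of its points has weight at least $(B^5-3B^3)/B>3B^3$. So this node is $z^*$, and $p(z^*)\ge1/\poly(n)$. Each bit of its ID, or of any later message, is the weighted majority by a margin greater than $1$.
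\end{proof}

\subsection{Windows and blocks}

Let $U$ be a sufficiently large fixed power of $n$. The {\em level} of $x$ is $\lfloor\log_Ud(x)\rfloor$. The {\em window} $V_i$ consists of the nodes of levels $i-1$ and $i$. The restriction $Q_i$ of $P$ to $V_i$ is balanced with respect to $d/U^{i-1}$. Each node lies in two windows, so all windows can work at the same time with constant overhead.

A {\em block} from $x\in V_i$ in window $i$ runs the walk until it leaves $V_i$ or has made $t$ steps. It is {\em upward} if it ends at a level above $i$, {\em downward} if it ends at a level below $i-1$, and {\em full} otherwise. We keep only its type, duration and end node.

We divide the walk into blocks. The first window is the level of $s$. After a full block the window is unchanged, and after an upward block it becomes the level of the end node.

\begin{claim}\label{claim:blocks}
W.h.p.\ no downward block ends within $\ell$ steps. In that case at most $\omega$ upward blocks and $\ell/t$ full blocks end within $\ell$ steps.
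\end{claim}
\begin{proof}
The walk enters window $i$ at a node $x$ of level $i$. If $y$ has level below $i-1$, then $P^u(x,y)=P^u(y,x)d(y)/d(x)\le1/U$. A union bound over entries, times and nodes gives failure probability $O(\ell^2n/U)$. Each upward block takes at least one step and raises the window, and levels lie between $0$ and $\log_U(nW)\le\log(2W)$.
\end{proof}

A {\em table} for window $i$ gives each $x\in V_i$ a block from $x$ with the correct law. Entries of the same table may depend on each other.

\begin{lemma}\label{lem:tables}
A certified computation of $\tO(\sqrt t+K)$ rounds produces tables numbered $0,\dots,K$ for every window, all mutually independent. If there is no alarm, an entry of duration $\theta$ ends within $\tO(\sqrt\theta)$ hops of its start.
\end{lemma}
\begin{proof}
Each table uses its own sketch and coins. By Lemma~\ref{lem:cheb}, $x$ learns accurate values of the survival probabilities $a_u=(Q_i^u1)(x)$ for $u\le t$. It draws $\xi$ uniformly from $[0,1]$. Its block leaves the window at step $\theta$ if $a_\theta\le\xi<a_{\theta-1}$, and is full if $\xi<a_t$. It raises an alarm if $\xi$ is within $\eta$ of $0$ or of a computed $a_u$. Here $\eta$ is a small inverse polynomial that is much larger than the computation error. Without an alarm, the outcome is determined correctly and has probability at least $\eta/2$.

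Let $p$ be the law of the end node given this outcome. In the two cases, respectively,
\begin{equation}\label{eq:measure}
p(f)=\frac{(Q_i^{\theta-1}\hat f)(x)}{a_{\theta-1}-a_\theta}\quad\text{with }\hat f(y)=\sum_{z\notin V_i}P(y,z)f(z),\qquad\text{and}\qquad p(f)=\frac{(Q_i^tf)(x)}{a_t}.
\end{equation}
Computing $\hat f$ takes one exchange with the neighbors of $V_i$, and an edge takes part in this for at most four windows. The denominators are at least $1/\poly(n)$. So Theorem~\ref{thm:batch} supplies accurate measurements for all $x$ and all $K+1$ sketches at once. Lemma~\ref{lem:sketch} then gives $x$ the ID and level of its end node. The resulting block has probability at least $1/\poly(n)$, and the distance bound follows from Lemma~\ref{lem:cheb}.
\end{proof}

\subsection{Chains}

Spending $D$ rounds on every upward block would be too slow, so we join such blocks in advance. The {\em first block} of a node $x$ of level $i$ is its entry in table $0$ of window $i$. Take the first block of $x$. If it is upward, append the first block of its end node, and continue in this way. Any nonempty prefix of this sequence is a {\em chain} from $x$.

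The {\em record} of a chain lists its end node, its total duration, and the type and window of its last block. The {\em cost} of a block of duration $\theta$ is the least power of two that is at least $\sqrt\theta$. The cost of a chain is the sum of the costs of its blocks.

\begin{lemma}\label{lem:chains}
If there was no alarm, then in $\tO(\sqrt t)$ rounds every node can learn the record of a chain from itself that has cost at most $2\sqrt t$, and that either ends with a downward block or has cost at least $\sqrt t/2$.
\end{lemma}
\begin{proof}
Let $k\le\sqrt t$ be a power of two. In a {\em $k$-transfer}, every node submits a message. Every node whose first block is upward and has cost $k$ then receives the message of the end node of that block. By Lemma~\ref{lem:sketch} and~\eqref{eq:measure}, this needs the powers $Q_i^u$ with $u<k^2$ on $\tO(1)$ functions per window. By Lemma~\ref{lem:cheb} it takes $\tO(k)$ rounds.

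Group the rounds into {\em ticks} of $\tO(1)$ rounds, interleaving the $O(\log t)$ values of $k$, so that a $k$-transfer takes $k$ ticks. Start $k$-transfers at ticks $0,k,2k,\dots$. At tick $0$, each node holds the record of its first block. Nodes always submit their current record. A node that receives a record puts its own first block in front and keeps the result.

We claim that the chain held at tick $b$ has cost at most $b+\sqrt t$, and has cost more than $b/2$ if its last block is upward. Suppose that the first block of $x$ has cost $k$. If this block is not upward, or if $b<k$, then the chain is this block alone and the claim holds. Otherwise the chain is this block followed by the chain that its end node held at tick $b'=k(\lfloor b/k\rfloor-1)$. Since $b-2k<b'\le b-k$, the claim follows by induction on $b$.

Stop at tick $\sqrt t$. A chain that ends with a full block has cost at least $\sqrt t$, so the lemma follows.
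\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{The algorithm.}
Build a breadth-first tree, the tables with $K=\lfloor\ell/t\rfloor$, and the chains. For each window, also draw one spare sketch and compute all powers $Q_i^uf$, $u\le t$, of its functions.

A token starts at $s$. It carries the current window, the number $r$ of remaining steps, and the number $k$ of full blocks so far. If it has just entered its window, as it has at the start, its next move is the chain of its holder. Otherwise the previous block was full, and its next move is the holder's entry in table $k$ of the current window. If the move has duration at most $r$, the token is sent to its end node through the tree.

When a move is too long, the token follows its blocks one at a time for as long as they fit. A block of duration $\theta$ is followed by flooding to distance $\tO(\sqrt\theta)$. The token thus reaches a node $x$, in some window $i$, whose block has duration greater than $r$. Node $x$ uses the spare sketch to sample the destination from $Q_i^r(x,\cdot)/a_r$, and announces it. The measurements are accurate because $a_r>\xi\ge\eta$. The token raises an alarm if it ever follows a downward block. At the end, all alarms are reported to $s$.

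\paragraph{Correctness.}
Consider the ideal tables, defined by the exact numbers $a_u$ and the nodes $z^*$ of Lemma~\ref{lem:sketch}. Read the first block in each window from table $0$, and the block after the $k$th full block from table $k$. Until a downward block occurs, the window never decreases, so no table is read twice. The next entry to be read is determined by the earlier blocks. Hence these blocks have the law of the blocks of a true walk.

Given the earlier blocks, and given that the next one lasts more than $r$ steps, the true position $r$ steps later has law $Q_i^r(x,\cdot)/a_r$. If a downward block ends within $\ell$ steps, let the ideal process finish with a fresh walk. Its destination then has law exactly $P^\ell(s,\cdot)$.

Chains only group consecutive blocks of this sequence. So a run without an alarm ends at the ideal destination. The probability $\nu(v)$ of ending at $v$ without an alarm is therefore at most $P^\ell(s,v)$. If there is an alarm, $s$ collects the whole network in $\poly(n)$ rounds, computes $\nu$, and samples a destination proportionally to $P^\ell(s,\cdot)-\nu$. The overall law is exactly $P^\ell(s,\cdot)$. The probability of an alarm is an arbitrarily small inverse polynomial, so this step does not affect the time bound.

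\paragraph{Running time.}
Preparation takes $\tO(\sqrt t+\ell/t)+O(D)$ rounds. By Claim~\ref{claim:blocks} and Cauchy--Schwarz, the blocks followed have total cost at most $2\sqrt{\ell(\omega+\ell/t)}$. By Lemma~\ref{lem:chains}, the token follows $O(\sqrt{\ell\omega/t}+\ell/t)$ whole chains. It makes at most $\ell/t$ other moves, and each move takes $O(D)$ rounds. The last chain has cost at most $2\sqrt t$, so following it by flooding takes $\tO(\sqrt t)$ rounds. This proves Theorem~\ref{thm:alg}.

\section{Two hard families of networks}\label{sec:lower}

In this section $n$ is large, $\ell\le n^{c_0}$ for a small constant $c_0$, $h$ is a positive integer and $C$ is a large constant. All algorithms have error at most $1/4$. A {\em round} of a two-party protocol is a message from Alice followed by one from Bob.

\subsection{From networks to protocols}

Our networks consist of {\em columns} $1,\dots,L$, with edges only inside a column or between consecutive columns. Alice chooses the edges inside column $1$ and the source, which lies in that column. Bob chooses the edges inside column $L$. Everything else is fixed.

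We add a {\em hub} and $L$ paths of $h$ single edges that start at the hub, called {\em legs}. The far end of leg $i$ is its {\em foot}, and it has a single edge to every node of column $i$. The diameter is at most $2h+2$. To reach exactly $n$ nodes, we add nodes to column $1$ that are adjacent only to its foot. The next lemma is a simple variant of the simulation theorem of~\cite{NDP}.

\begin{lemma}\label{lem:sim}
An algorithm that runs for $1\le T\le L/2-2$ rounds can be simulated by a public-coin protocol with $\lceil T/h\rceil+1$ rounds and $O(LT\log n)$ bits, whose transcript names the selected node.
\end{lemma}
\begin{proof}
At time $u$, Alice keeps the states of the columns and legs numbered at most $L-1-u$. Bob keeps those numbered at least $u+2$. Each player can advance from time $u$ to $u+1$ given the state of the hub at time $u$. Up to time $T$, Alice covers the left half and Bob covers the right half.

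Having reached time $u$, the players exchange the messages sent by the feet along the legs in rounds up to $u+1$, omitting those already exchanged. A later message from a foot cannot affect the hub before time $u+h+1$. So both can compute the hub's states up to time $u+h$, and advance to that time. In a last round they announce the output.
\end{proof}

\subsection{Pointer chasing with few increases in multiplicity}

In the problem $\mathrm{PC}^{r,m}$, Alice and Bob hold functions $f_A,f_B:[m]\to[m]$ and must compute $(f_B\circ f_A)^r(1)$. We use the following bound, in the form quoted in~\cite{NDP}.

\begin{theorem}[Nisan and Wigderson~\cite{NW}]\label{thm:NW}
A public-coin protocol for $\mathrm{PC}^{r,m}$ with $r-1$ rounds and error $1/3$ needs $\Omega(m/r^2-r\log m)$ bits.
\end{theorem}

\begin{lemma}\label{lem:valves}
Let $1\le\mu\le\ell/100$ be an integer with $\ell\mu\ge Ch^2$ and $\mu^3\ge C\ell/h^2$. Destination sampling needs $\Omega((\ell\mu h^2)^{1/4})$ rounds on networks of diameter at most $2h+2$ and multiplicity at most $n^{\mu+1}$.
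\end{lemma}
\begin{proof}
Set
\[g=\lfloor\sqrt{\ell/(100\mu)}\rfloor,\quad r=\lfloor\sqrt{\mu g/h}\rfloor,\quad L=g\lfloor\mu/(2r)\rfloor,\quad m=\lfloor n^{1/4}\rfloor.\]
The assumptions imply that $r=\Theta((\ell\mu/h^2)^{1/4})$ is at least a large constant and at most $\mu/2$. Hence $L\ge rh/4$.

For $i\in[2r]$ and $v\in[m]$, create a path $(i,v)$ with one node in each column. Read it from left to right if $i$ is odd, and from right to left if $i$ is even. Give its nodes the {\em depths} $(i-1)L,\dots,iL-1$ in this order. For $i<2r$, join its last node to the first node of $(i+1,f_B(v))$ if $i$ is odd, and of $(i+1,f_A(v))$ if $i$ is even. Extend each path $(2r,v)$ by two nodes in column $1$, of depths $2rL$ and $2rL+1$. An edge from depth $u$ to depth $u+1$ has multiplicity $n^{1+\lfloor u/g\rfloor}\le n^{1+\mu}$. The source is the first node of $(1,f_A(1))$.

Call a step {\em stray} if it goes to a foot, or goes backward from a depth divisible by $g$. From a path node, a step is stray with probability at most $(m+1)/n$. With probability $1-o(1)$, the walk therefore agrees for $\ell$ steps with a walk in which stray steps are forbidden.

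That walk stays on the paths given by the pointers. Between consecutive multiples of $g$, it is a simple random walk reflected at the lower end, and it crosses in expected time $g^2$. It reaches depth $2rL$ in expected time at most $\mu g^2\le\ell/100$, and then stays on the two extra nodes. So the true destination reveals the value of $\mathrm{PC}^{r,m}$ with probability at least $0.99-o(1)$.

Suppose that an algorithm takes $T\le\min\{L/2-2,(r-3)h\}$ rounds. Lemma~\ref{lem:sim} gives a protocol with at most $r-1$ rounds, $O(\ell^2\log n)$ bits and error below $1/3$. This contradicts Theorem~\ref{thm:NW} when $c_0$ is small. Hence $T=\Omega(rh)$.
\end{proof}

\subsection{The hidden height problem}

When $W$ is small, multiplicities cannot rise after every pointer, and the walk cannot be pushed forward. We use a different source of hardness.

Let $\epsilon$ be a small constant and let $k$ be sufficiently large in terms of $\epsilon$. Let $M\in[k,2k)$ and $N\ge8M$ be powers of two. Give each of $N$ vertices a {\em type}, consisting of a height in $\mathbb Z_M$ and three signs. The assignment is uniformly random subject to all types being equally frequent. For each color $c\in[3]$ and each height $\eta$, take a uniform perfect matching between the vertices of height $\eta$ whose $c$th sign is $+$ and those of height $\eta+1$ whose $c$th sign is $-$. This gives a $3$-regular multigraph $H$.

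A {\em query} $(v,c)$ returns the neighbor $\pi_c(v)$ of $v$ in color $c$. Types are never returned. Fix a vertex $v_0$. A vertex is {\em typical} if the cyclic distance between its height and that of $v_0$ lies in $[\epsilon\sqrt k,\sqrt k/\epsilon]$.

\begin{lemma}\label{lem:query}
Suppose that $k(q+k)^2=o(N)$. The following hold, with probabilities taken also over $H$.
\begin{enumerate}
\item For each $k'\in[k/2,2k]$, the end of a $k'$-step walk from $v_0$ and all its neighbors are typical with probability at least $0.9$.
\item A procedure that makes $q$ queries in at most $\epsilon^3k$ parallel batches outputs a typical vertex with probability at most $0.1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a vertex {\em seen} once it appears in a query, in an answer or as the output. The vertex $v_0$ is seen from the start. In each batch, first mark all queried vertices as seen and then answer the queries one at a time. For the analysis, expose the type of a vertex when it is first seen.

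An unseen vertex named by the procedure has a type within total variation distance $O(q/N)$ of uniform. Now consider a query whose edge is not yet known. There are $N/(2M)$ vertices with the required height and sign, of which $O(q)$ are seen. The answer is uniform among those whose edge of that color is not yet known. Up to error $O(Mq/N)$, it is unseen and its other two signs are uniform. By symmetry, its identity is then uniform among the unseen vertices and independent of its type.

Up to total error $O(Mq^2/N)=o(1)$, we may therefore assume the following. The known edges form a forest, with $v_0$ as one of its roots. Given all queries and answers, the roots have independent uniform heights, and the height differences along the edges are independent uniform signs. Each batch increases the depth of the forest by at most one, since a new answer was not queried in its own batch.

For the second part, suppose first that the output is in the tree of $v_0$. Its height relative to $v_0$ is a sum of at most $\epsilon^3k$ signs, so by Chebyshev's inequality it is typical with probability at most $\epsilon$. An output in another tree has uniform relative height, and is typical with probability $O(1/(\epsilon\sqrt k))$.

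For the first part, view the walk as a procedure with $k'$ queries. Under the same assumption it is a walk on the $3$-regular tree, which moves away from the root with probability at least $2/3$ in each step. Its final depth is in $[k/12,2k]$ except with probability $e^{-\Omega(k)}$. A sum of this many signs has absolute value in $[\epsilon\sqrt k+1,\sqrt k/\epsilon-1]$ with probability $1-O(\epsilon)$. Since $\sqrt k/\epsilon\le M/2$, the claim follows.
\end{proof}

Let $\mathrm{IP}$ denote the inner product modulo $2$ on $\{0,1\}^b$. We use the following case of~\cite[Theorem~5.1]{CFKMP}.

\begin{theorem}[Chattopadhyay, Filmus, Koroth, Meir and Pitassi]\label{thm:lift}
Let $b$ be at least a sufficiently large constant times $\log m$. Consider a public-coin protocol on inputs $x,y\in(\{0,1\}^b)^m$ with $r$ rounds and $S\le2bm$ bits. There is a randomized procedure that queries $O(S/b+1)$ bits of $z\in\{0,1\}^m$ in $O(r)$ batches and outputs a transcript. Its law is $2^{-\Omega(b)}$-close to that of the protocol's transcript on a uniform input satisfying $\mathrm{IP}(x_i,y_i)=z_i$ for all $i$.
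\end{theorem}

\begin{lemma}\label{lem:simple}
If $\ell\ge Ch^2\log^2n$, then destination sampling needs $\Omega((\ell h/\log^2n)^{1/3})$ rounds on networks of diameter at most $2h+2$ and multiplicity $1$.
\end{lemma}
\begin{proof}
Let $a=\lfloor c_1\log n\rfloor$ for a small constant $c_1$, and let $c_0$ be small compared with $c_1$. Set
\[N=2^a,\qquad L=\lceil(\ell h/a^2)^{1/3}\rceil,\qquad \Lambda=4aL+1,\qquad k=\ell/\Lambda^2=\Theta(L/h).\]
By assumption, $k$ is at least a large constant. Draw $H$ on the vertex set $\{0,1\}^a$, and let $z_{v,c,i}$ be the $i$th bit of $\pi_c(v)$. Alice and Bob receive uniform strings $x_{v,c,i},y_{v,c,i}\in\{0,1\}^b$ with inner product $z_{v,c,i}$, where $b=O(a)$ is as in Theorem~\ref{thm:lift}.

\paragraph{Wiring.}
Put a {\em junction} in column $1$ for each vertex $v$. For all $v$ and $c$, all bit strings $u$ of length less than $a$, and all $\xi\in\{0,1\}^b$, create three paths with one node in each column. They are named $(v,c,u,\xi)$ and $(v,c,u,\xi,\beta)$ for $\beta\in\{0,1\}$. We say that junction $v$ and these paths {\em belong to} $v$. Writing $i=|u|+1$, the players add the following edges.
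\begin{itemize}
\item Bob joins the right ends of $(v,c,u,\xi)$ and $(v,c,u,\xi,\mathrm{IP}(\xi,y_{v,c,i}))$.
\item Alice joins junction $v$ to the left end of $(v,c,\emptyset,x_{v,c,1})$. For $i<a$, she joins the left ends of $(v,c,u,x_{v,c,i},\beta)$ and $(v,c,u\beta,x_{v,c,i+1})$.
\item For $i=a$, write $E(v,c,u\beta)$ for the path $(v,c,u,x_{v,c,a},\beta)$. Alice joins the left ends of $E(v,c,v')$ and $E(v',c,v)$ for all $v\ne v'$.
\end{itemize}
Each end of a path is joined at most once. The route of color $c$ from junction $v$ reads the bits of $\pi_c(v)$ in order, and its $2a$th path is $E(v,c,\pi_c(v))$. There it meets the route of color $c$ from $\pi_c(v)$. So the components that contain junctions form a copy of $H$ in which every edge is replaced by a path of $\Lambda$ edges.

Replace each node by $\ell^2$ copies and each edge by a complete bipartite graph. Then add the hub and legs. The network is simple, and before padding it has $N^{O(1)}\ell^{O(1)}\le n$ nodes. The source is a copy of junction $v_0$.

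\paragraph{The true walk.}
Except with probability $O(1/\ell)$, the walk avoids the feet and projects to a simple random walk on the subdivided copy of $H$. The times to traverse successive subdivided edges are independent of each other and of the colors chosen. Each has the law of the exit time of a simple random walk from $(-\Lambda,\Lambda)$, with mean $\Lambda^2$ and variance at most $\Lambda^4$.

With probability $1-O(1/k)$, between $k/2$ and $2k$ edges have been traversed by time $\ell$. The destination belongs to the last junction visited or to one of its neighbors. By Lemma~\ref{lem:query}, it belongs to a typical vertex with probability at least $0.8$. The node selected by the algorithm therefore does so with probability at least $0.55$.

\paragraph{A fast algorithm.}
Suppose that the algorithm takes $T\le c_2L$ rounds for a small constant $c_2$. Apply Lemma~\ref{lem:sim} and Theorem~\ref{thm:lift}, and answer a query to $z_{v,c,i}$ by the query $(v,c)$. We obtain a procedure that outputs a typical vertex with probability at least $0.55-o(1)$. It makes $q=O(\ell^2\log n)$ queries in $O(T/h+1)\le\epsilon^3k$ batches. Since $k(q+k)^2=o(N)$, this contradicts Lemma~\ref{lem:query}. Hence $T=\Omega(L)$.
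\end{proof}

\section{Proof of the main theorem}\label{sec:main}

For the upper bound, the nodes first learn $n$, $\ell$, and constant-factor estimates of the diameter and of $\omega$, in $O(D)$ rounds. They apply Theorem~\ref{thm:alg} with $\sqrt t=\Theta(T^*)$. Since $(T^*)^3\ge\ell D$ and $(T^*)^2\ge D\sqrt{\ell\omega}$, both $D\ell/t$ and $D\sqrt{\ell\omega/t}$ are $O(T^*)$. The total time is $\tO(T^*)+O(D)$.

For the lower bound, let $h=\lceil D/\log^3n\rceil$, so that $2h+2\le D$. We may assume that
\begin{equation}\label{eq:range}
\ell\omega\ge\tfrac14h^2\log^6n.
\end{equation}
Indeed, for $h\ge2$ this follows from $\ell\omega\ge D^2$. If it fails for $h=1$, then $T^*$ is polylogarithmic and there is nothing to prove. Put
\[\mu=\lfloor\omega/\log^2n\rfloor,\qquad y=\ell/h^2,\qquad T_1=(\ell h)^{1/3},\qquad T_2=(\ell\omega h^2)^{1/4}.\]
Then $T^*=\tO(T_1+T_2)$ and $(T_2/T_1)^{12}=\omega^3/y$.

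Suppose first that $\mu^3\ge Cy$. Then $1\le\mu\le\ell/100$ and $(\mu+1)\log n\le\omega-1\le\log W$. Also $\ell\mu\ge Ch^2$ by~\eqref{eq:range}. Lemma~\ref{lem:valves} gives a lower bound of $\tilde\Omega(T_2)$, and $T_2\ge T_1$.

Otherwise $\omega=O((1+y^{1/3})\log^2n)$. Together with~\eqref{eq:range}, this gives $y=\Omega(\log^3n)$. So Lemma~\ref{lem:simple} applies and gives a lower bound of $\tilde\Omega(T_1)$. In this case $\omega^3/y=\tO(1)$, so $T_2=\tO(T_1)$. Theorem~\ref{thm:main} follows. \qed

\section{Conclusion}

We have determined, up to polylogarithmic factors, how the time for sampling a destination depends on edge multiplicity, for $\ell\le n^{c_0}$ and $4\le D\le\sqrt{\ell\omega}$. The two terms of the bound have different causes. The term $(\ell D)^{1/3}$ comes from long stays among nodes of comparable degree. The term $(\ell\omega D^2)^{1/4}$ comes from the climb through larger and larger degrees, of which the networks of~\cite{NDP} are the extreme case.

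Two questions remain open. Our algorithm never generates the steps inside a block, and we do not know whether the same time suffices when every node must learn its positions in the walk. Also, we have not optimized $c_0$. For longer walks the bound must eventually depend on $n$, and it would be interesting to find the complexity as a function of all four parameters $n$, $D$, $\ell$ and $W$.

\end{document}
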